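# Cooperative Bandits with Heavy Tails: Sharp Regret on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who play a common $K$-armed bandit for $T$ rounds, communicate over a connected graph, and receive rewards with a bounded moment of order $1+\varepsilon$. We determine the minimax regret of every set of agents on every graph, up to a factor $O(\log^*K)$, in terms of the growth of their neighborhoods. One decentralized algorithm attains this rate for all sets at once, without knowing the graph, $M$ or $T$. On worst-case graphs the bounds match up to constants. For $\varepsilon=1$, each agent's regret is both $O(\sqrt{KT/M}+\sqrt K)$ and $O(M^{-1}\sum_k\Delta_k^{-1}\ln T+\sqrt K)$. Even for bounded rewards, the best earlier graph-independent additive terms were $K^2+K\sqrt{\ln T}$ and $K\ln T$, against a lower bound of $\sqrt K$. For $\varepsilon<1$, we show that no additive term depending only on $K$ is possible, and we find the rate that replaces it.

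## 1. Introduction

In the cooperative bandit problem, agents occupy the vertices of a graph $\mathcal G=(V,E)$ and learn the same reward distributions. Sharing observations should divide the cost of exploration among them. However, a message crosses only one edge per round, so distant observations may arrive too late to help.

In round $t$, agent $v$ pulls an arm $A_{v,t}$. Let $\Delta_k$ be the gap between the best mean and the mean of arm $k$. The regret of a set $U\subseteq V$ is

$$R_U(T)=\sum_{v\in U}\sum_{t=1}^T\mathbb E\,\Delta_{A_{v,t}}.$$

The choice $U=V$ gives the *group regret*, and $U=\{v\}$ gives the *individual regret* $R_v(T)$.

Dubey and Pentland (2020) introduced this problem for heavy-tailed rewards. With $H=\sum_{k:\Delta_k>0}\Delta_k^{-1/\varepsilon}$, their main result is a group regret of $O(\alpha(\mathcal G_\gamma)H\ln T)$. Here messages travel $\gamma$ hops, and $\alpha(\mathcal G_\gamma)$ is the independence number of the $\gamma$-th power of $\mathcal G$. Taking $\gamma$ equal to the diameter $D$ removes this factor, but the bound for their leader-based algorithm then has an additive term of order $MD\sum_k\Delta_k$. Their lower bound does not depend on the graph, and they ask for lower bounds that reflect limited communication.

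**Contributions.** We first prove a finite-time lower bound for every graph and every set of agents (Theorem 1). It is expressed through a quantity $\Psi_U(T)$ that records how fast observations can reach $U$.

Next, we give an algorithm whose regret is $O(\Psi_U(T))$ plus a start-up cost (Theorem 3). This cost is at most $\sqrt K$ per agent and at most $\Psi_U(T)\log^*K$ in total, and it cannot be removed in general (Theorem 2). The same algorithm has gap-dependent leading term $(H/M)\ln T$ for every agent. Specialized to bounded rewards, these results close the gap between the upper and lower bounds of Barnea, Lancewicki and Mansour (2025).

Finally, given a spanning tree, we obtain group regret $O(H\ln T)$, plus a term independent of $T$, while sending $O(1)$ numbers per edge and round (Theorem 4). In Dubey and Pentland's protocol this bandwidth corresponds to $\gamma=1$, where the factor $\alpha(\mathcal G)$ can be $M-1$.

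## 2. Related Work

**Cooperative Decision-Making.** For light tails, Landgren et al. (2016) and Martínez-Rubio et al. (2019) use consensus, and Wang et al. (2020) use a leader. They obtain the centralized leading term, with additive terms that depend on the spectrum or diameter of the graph.

The closest work is Barnea et al. (2025), which treats rewards in $[0,1]$. They prove individual regret $O((H/M)\ln T)$ plus any one of

$$K^2+K\sqrt{\ln T},\qquad K\ln T,\qquad D\ln K+K.$$

The minimax form of their leading term is $\sqrt{KT\ln T/M}$, and their lower bound is $\Omega(\sqrt{KT/M}+\sqrt K)$. We reduce the additive term to $\min\{\sqrt K,D\log^*K\}$, remove the logarithm from the minimax term, and need only second moments.

For adversarial losses, Bar-On and Mansour (2019) have agents follow local centers. Qiu et al. (2026) give a black-box approach for the different problem in which losses vary across agents.

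**Heavy-Tailed Bandits.** Bubeck et al. (2013) established the single-agent rates using robust means. Wei and Srivastava (2021) obtained the exact minimax order, and Agrawal et al. (2021) the asymptotically optimal regret. Wang and Xu (2025) study multiple agents on heavy-tailed random graphs.

**Techniques.** Our learner uses inverse-gap weights (Abe and Long, 1999), normalized as in Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). It estimates gaps afresh in each epoch, as in Gupta et al. (2019). Bounding an arm's probability by both its rank and its gap appears in Honda et al. (2023). Geometrically shrinking batches come from median elimination (Even-Dar et al., 2006), and the role of $\log^*K$ adaptive rounds in arm selection is due to Agarwal et al. (2017). Electing leaders by smallest random label is classical (Luby, 1986). The new ingredients are the summable guarantee of Proposition 1 and the simulation on unknown graphs in Proposition 2.

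## 3. Preliminaries

**Finite-Armed Stochastic Bandit.** There are $K\ge2$ arms. Each pull of arm $k$ returns an independent reward $X$ with mean $\mu_k$ and $\mathbb E|X|^{1+\varepsilon}\le1$, where $\varepsilon\in(0,1]$ is known. Any other known moment bound reduces to this one by scaling. Note that $\Delta_k\le2$. Put

$$q=1+1/\varepsilon\ge2,\qquad \beta=1/q=\varepsilon/(1+\varepsilon).$$

For a distribution $p$ on arms, let $\Delta(p)=\sum_kp_k\Delta_k$. Let $F_0=1$, $F_i=2^{F_{i-1}}$ and $\log^*x=\min\{i:F_i\ge x\}$. The letter $C$ denotes constants that depend only on $\varepsilon$.

**Cooperative Problem Setting.** The graph is connected and undirected, with $M$ vertices and distance $d$. Set $D=\max\{1,\operatorname{diam}\mathcal G\}$. Agents have distinct identifiers and know those of their neighbors. In each round an agent pulls an arm, sees the reward, and sends messages that reach its neighbors before the next round. Message size is unrestricted until Section 6.3.

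Let $B_v(r)=\{w:d(v,w)\le r\}$.

**Definition 1 (Collection Time).** For $x>0$, let $\theta_v(x)$ be the least integer $r\ge1$ with $r|B_v(r)|\ge x$. For $U\subseteq V$, let

$$\Psi_U(T)=\sup_{x\ge K}\ (K/x)^\beta\sum_{v\in U}\min\{T,\theta_v(x)\}.$$

Agent $v$ needs about $\theta_v(x)$ rounds to hear of $x$ pulls. Before then, it cannot resolve gaps of order $(K/x)^\beta$.

**Univariate Robust Estimation.** A *batch* of size $N$ from $p$ consists of $N$ independent arms $A_i\sim p$ and their rewards $X_i$. For $S\subseteq[K]$ with $p(S)>0$, write $\mu_S=\sum_{k\in S}p_k\mu_k/p(S)$. We use an importance-weighted form of the truncated mean of Bubeck et al. (2013).

**Lemma 1 (Truncated Mean).** For $\delta\in(0,1)$, put $L=\ln(2/\delta)$, $b=(Np(S)/L)^{1/(1+\varepsilon)}$, and

$$\hat\mu_S=\frac1{Np(S)}\sum_{i=1}^NX_i\mathbf 1\{A_i\in S,\ |X_i|\le b\},\qquad \sigma=4(L/N)^\beta.$$

With probability at least $1-\delta$, we have $|\hat\mu_S-\mu_S|\le\sigma p(S)^{-\beta}$.

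*Proof.* The bias is at most $b^{-\varepsilon}$. Each summand has absolute value at most $b$ and second moment at most $p(S)b^{1-\varepsilon}$. By Bernstein's inequality, with probability $1-\delta$ the sum is within $\sqrt{2Np(S)b^{1-\varepsilon}L}+\frac43bL$ of its mean. Dividing by $Np(S)=Lb^{1+\varepsilon}$ and adding the bias gives $(1+\sqrt2+\frac43)b^{-\varepsilon}\le\sigma p(S)^{-\beta}$. ∎

We say that $S$ *fails* if this inequality is violated. We write $\underline\mu_k=\hat\mu_{\{k\}}-\sigma p_k^{-\beta}$ for the lower confidence bound of arm $k$.

## 4. Lower Bounds

The following bound applies even to policies that know $\mathcal G$ and $T$ and share randomness. Complete proofs of all remaining results are in the appendix.

**Theorem 1 (Lower Bound).** For every $\mathcal G$, $U$, $T$ and policy, some instance has

$$R_U(T)\ge\Psi_U(T)/16.$$

**Corollary 1 (Paths).** On a path, for every agent $v$ and every policy, some instance has

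$$R_v(T)\ge\frac T{32}\min\Big\{1,\Big(\frac K{T(M\wedge T)}\Big)^\beta\Big\}.$$

**Remark 1.** Fix $T\ge\sqrt K$ and let $M\to\infty$. The gaps of the hard instances do not change once $M\ge T$, so $H/M\to0$. Hence, in a graph-independent bound $C(H/M)\ln T+f(K,T)$, the term $f$ must be $\Omega(K^\beta T^{1-2\beta})$. This is independent of $T$ only when $\varepsilon=1$.

**Remark 2.** For their algorithm KMP-UCB, the appendix of Dubey and Pentland (2020) states an additive term $\alpha(\mathcal G_\gamma)(\gamma+2+M)\sum_k\Delta_k$. No policy achieves this term. On a path, our proof gives group regret at least $gMT/4$ on an instance whose nonzero gaps equal $g$. With $\gamma=D$, $T>12K$ and $M\to\infty$, this exceeds the stated bound. Their logarithmic term is not affected.

## 5. The Limits of Parallel Sampling

The quantity $\Psi$ counts observations, but a learner also needs rounds in which to react to them. The next result is a regret version of the phenomenon found by Agarwal et al. (2017).

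**Theorem 2.** On the complete graph with $M=K\ge8$, there is a horizon $T$ with $\frac15\log^*K\le T\le\log^*K$ such that every policy has $R_V(T)\ge MT/8$ on some instance. In contrast, $\Psi_V(T)\le2MT^{1-\beta}$.

Thus no upper bound $C\Psi_U(T)$ holds on all graphs, and some dependence on $\log^*K$ is necessary.

## 6. Cooperative Learning in Batches

We first construct a single learner with deterministic batch sizes. We then show how each agent can run it at the speed that its own neighborhood permits.

### 6.1 Centralized Algorithm

Fix a large constant $\kappa=\kappa(\varepsilon)$, chosen in Appendix A.2. Put $C_0=\lceil7\cdot16^q\kappa\ln(96\kappa)\rceil$ and $I=\log^*(\kappa^2K)\le C\log^*K$. Every estimate below uses only the current batch.

> **Algorithm 1 (Promote and Reweight).** Start with $p$ uniform. For levels $\ell=0,1,\dots$, set $n=n_\ell=2^\ell K$ and $\pi^0=p$, and do the following.
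>
> **Promotion.** For stages $i=1,\dots,I$:
> 1. Draw a batch of size $\lceil C_0n2^{-i}\rceil$ from $\pi^{i-1}$. Apply Lemma 1 with $\delta_i=1/(12\kappa F_i^2)$.
> 2. Call arm $k$ *eligible* if $\pi_k^{i-1}>0$ and $\underline\mu_k\ge\hat\mu_{[K]}+\sigma$.
> 3. Start from $g=0\in\mathbb R^K$. For eligible arms in decreasing order of $\underline\mu_k$, set $g_k=\min\{F_i\pi_k^{i-1},\,1-\|g\|_1\}$.
> 4. Set $\pi^i=g+(1-\|g\|_1)\pi^{i-1}$.
>
> **Reweighting.**
> 1. Draw a batch of size $C_0n$ from $\bar p=(p+\pi^I)/2$. Apply Lemma 1 with $\delta=\kappa^{-7}$.
> 2. Set $y_k=\min\{\kappa\bar p_k,\ n^{-1}(z-\underline\mu_k)_+^{-q}\}$, where $0^{-q}=\infty$ and $z$ is the least number for which $\sum_ky_k=1$.
> 3. Replace $p$ by $p'=(1-1/\kappa)y+p/\kappa$.

The number $z$ exists because $\sum_ky_k$ decreases continuously from $\kappa$ to $0$ as $z$ grows. All coordinates of $p$ stay positive.

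For the analysis, order the arms so that $0=\Delta_1\le\dots\le\Delta_K$, and define

$$\rho_\ell=\sum_{k:\Delta_k>0}\Delta_k\min\Big\{\frac1k,\frac1{n_\ell\Delta_k^q}\Big\}.$$

**Proposition 1.** Every pull in level $\ell$ has expected gap at most $C\rho_\ell$. Moreover,

$$\rho_\ell\le H/n_\ell\qquad\text{and}\qquad\sum_{\ell\ge0}2^{\beta\ell}\rho_\ell\le C.\tag{1}$$

*Proof (sketch).* Promotion moves mass only to arms certified to be at least as good as the current mixture, so it does little harm. It can also find one good arm among $K$ in $I$ stages. Reweighting reduces the mass of bad arms and restores arms that were wrongly neglected. We track the product of the regret and a measure of this neglect, and show that it contracts in expectation.

A standard minimax guarantee bounds each term $2^{\beta\ell}\rho_\ell$ separately. We need a bound on their sum, because on a network many levels can be equally expensive.

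### 6.2 Decentralized Algorithm

Number the batches of Algorithm 1 as $j=1,2,\dots$, with sizes $N_j$. Its *state* before a batch is the current pair $(p,\pi)$.

> **Algorithm 2 (Two-Leader Simulation), for agent $w$.** Start in batch $1$ with the initial state.
>
> 1. **Messages.** Forward all new information in every round, including adjacency lists, states and tagged samples. In round $a$, also draw and send a label $\xi_{w,a}$, uniform on $[0,1]$.
> 2. **Attempts.** On entering batch $j$, run attempts $a=1,2,\dots$. Attempt $a$ has radius $r_a=2^{\lfloor(a-1)/4\rfloor}$ and lasts $40r_a$ rounds.
> 3. **Leaders.** In attempt $a$, put $m=\lceil N_j/r_a\rceil$. For each agent $u$, let $\Gamma(u)$ be the $m$ agents of smallest identifier in $B_u(2r_a)$, or the whole ball if it is smaller. Let $\Gamma^-(w)=\{u:w\in\Gamma(u)\}$. The leaders of $w$ are the agents with smallest label $\xi_{\cdot,a}$ in $\Gamma(w)$ and in $\Gamma^-(w)$.
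> 4. **Pulls.** Serve the first leader in odd rounds and the second in even rounds. To *serve* $c$ is to draw an arm as prescribed by $c$'s state for batch $j$ and to tag the sample $(c,j)$. Agent $w$ serves itself if the leader does not exist, its state is unknown, or the current round precedes $a+4r_a$.
> 5. **Advancing.** Before each round, call a tag $(c,j')$ *complete* if $N_{j'}$ samples with that tag are known. If there is one with $j'\ge j$, take the largest such $j'$ and then the smallest $c$. Update $c$'s state with the first $N_{j'}$ such samples, ordered by round and identifier. Enter batch $j'+1$ with the result.

By round $a+4r_a$, the agent has the adjacency lists and labels needed to compute its leaders.

**Proposition 2.** Conditionally on all labels, the batch of each agent in each round is deterministic, and a pull in batch $j$ has the same law as a pull in batch $j$ of Algorithm 1. The expected number of rounds that $v$ spends in batch $j$ is at most $C\theta_v(N_j)$.

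*Proof (sketch).* We need about $m$ nearby agents to serve one leader. If the lists $\Gamma$ overlap heavily, many agents choose the same first leader. If they overlap little, many choose the same second leader. In both cases, an attempt with $r_a\ge\theta_v(N_j)$ succeeds with constant probability.

The proof applies to any learner with deterministic batch sizes.

**Theorem 3 (Main Theorem).** Let

$$S_v=\min\big\{T,\ \sqrt K,\ (D\wedge\theta_v(K))\log^*K\big\}.$$

For every connected graph, instance, horizon $T$ and set $U\subseteq V$, Algorithm 2 satisfies both

$$R_U(T)\le C\Big(\Psi_U(T)+\sum_{v\in U}S_v\Big)\le 2C\,\Psi_U(T)\log^*K,\tag{2}$$

$$R_U(T)\le C\Big(\frac{|U|}MH\ln(eT)+\Psi_U(T\wedge D)+\sum_{v\in U}S_v\Big).\tag{3}$$

*Proof (sketch).* The batches of level $\ell$ with size of order $K$ or more occupy the agents of $U$ for $O(2^{\beta\ell}\Psi_U(T))$ rounds in total. The smaller batches account for $S_v$. We multiply by $\rho_\ell$ and sum using (1).

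**Corollary 2 (Individual Regret).** On every connected graph, each agent satisfies

$$R_v(T)\le CT\min\Big\{1,\Big(\frac K{T(M\wedge T)}\Big)^\beta\Big\},$$

$$R_v(T)\le C\frac HM\ln(eT)+C\min\Big\{D\log^*K,\ \sqrt K+K^\beta(T\wedge D)^{1-2\beta}\Big\}.$$

In particular, for $\varepsilon=1$,

$$R_v(T)\le C\min\Big\{\sqrt{\frac{KT}M},\ \frac{\ln(eT)}M\sum_{k:\Delta_k>0}\frac1{\Delta_k}\Big\}+C\sqrt K.$$

**Remark 3.** The first bound matches Corollary 1 for all $K$, $M$ and $T$. Since rewards in $[0,1]$ satisfy our assumption with $\varepsilon=1$, the last bound matches the lower bound of Barnea et al. (2025).

### 6.3 Additional Optimizations

**Short Messages.** With a known spanning tree, agents can pass partial sums instead of individual samples.

**Theorem 4.** Suppose the agents are given a rooted spanning tree, and let $1\le b\le K$. There is a policy that sends $O(b)$ real numbers per tree edge and round, and for which every agent satisfies

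$$R_v(T)\le C\Big(\min\Big\{\frac HM\ln(eT),\ T^{1-\beta}\Big(\frac KM\Big)^\beta\Big\}+K^\beta(T\wedge M)^{1-2\beta}+\frac Kb\log^*K\Big).$$

The numbers sent are probabilities and sums of truncated rewards. Like Dubey and Pentland, we count numbers and not bits.

## 7. Conclusion

Neighborhood growth determines the minimax regret of cooperative heavy-tailed bandits up to a factor $O(\log^*K)$ on every graph, and up to a constant on worst-case graphs. Finite variance is exactly the case in which a graph-independent additive cost can be independent of the horizon.

Several questions remain. On a general graph, we do not know whether the start-up cost can be reduced to $O(\theta_v(K)+\log^*K)$. Theorem 3 uses unrestricted messages, and the optimal regret on each graph under a bandwidth limit is open. Finally, our constants are large and deteriorate as $\varepsilon\to0$, and we have not evaluated the algorithms empirically.

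## A. Appendix

### A.1 Lower Bounds

**Proof of Theorem 1.** We combine the two-point distributions of Bubeck et al. (2013) with the averaging argument of Auer et al. (2002).

Fix $x\ge K$, and put $a=K/(8x)$ and $b=(2a)^{-1/(1+\varepsilon)}$. Under $P_0$, every arm pays $b$ with probability $a$ and $0$ otherwise. Under $P_k$, the probability for arm $k$ is raised to $2a$. These instances satisfy the moment condition, and under $P_k$ all other arms have gap

$$g=ab=\tfrac12(2a)^\beta\ge\tfrac14(K/x)^\beta.$$

The divergence from the first reward law to the second is at most $a^2/(2a(1-2a))\le a$.

Fix $v$ and $t\le\theta_v(x)$, and consider the pairs $(w,s)$ with $s\ge1$ and $s+\max\{1,d(v,w)\}\le t$. There are at most $(t-1)|B_v(t-1)|<x$ of them. Given the internal randomness of the policy, $A_{v,t}$ is a function of the rewards at these pairs. By the triangle inequality, the action at each such pair is a function of earlier rewards in the same set.

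The chain rule therefore bounds the divergence between the laws of $A_{v,t}$ under $P_0$ and $P_k$ by $a$ times the $P_0$-expected number of these pairs at which $k$ is pulled. The average over $k$ is at most $ax/K=1/8$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_kP_k(A_{v,t}=k)\le\frac1K+\frac14\le\frac34.$$

Summing over $v\in U$ and $t\le T\wedge\theta_v(x)$, some $P_k$ has

$$R_U(T)\ge\frac g4\sum_{v\in U}\min\{T,\theta_v(x)\}.$$

The supremum defining $\Psi_U$ is at most its value with $x$ replaced by a right limit at some $x_0\ge K$. For $t\le\theta_v(x_0+)$ the number of pairs is at most $x_0$, which is all the argument uses. Applying it with $x=x_0$ and these $t$ gives the theorem. ∎

**Proof of Corollary 1.** On a path, $|B_v(r)|\le\min\{2r+1,M\}$. Thus $x=\max\{K,3T(M\wedge T)\}$ gives $\theta_v(x)\ge T$ for every $v$. Apply Theorem 1 and use $3^\beta\le2$. ∎

**Proof of Theorem 2.** Under $P_0$, all rewards are fair Bernoulli variables. Under $P_k$, arm $k$ always pays $1$. Let $N_k(t)$ count all pulls of arm $k$ through round $t$. Set $b_0=0$ and $b_t=t2^{t+1+b_{t-1}}$.

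The event $E_{k,t}=\{N_k(t-1)\le b_{t-1},\ N_k(t)>b_t\}$ is determined before the rewards of round $t$ are drawn. On this event, the likelihood ratio of $P_k$ to $P_0$ for the first $t-1$ rounds is at most $2^{b_{t-1}}$. Since $\sum_kN_k(t)=Kt$,

$$\frac1K\sum_kP_k(E_{k,t})\le2^{b_{t-1}}\frac t{b_t}=2^{-t-1}.$$

Let $T\ge1$ be the largest integer with $b_T\le K/2$. Summing over $t$, some $k$ has $P_k(N_k(T)\le K/2)\ge1/2$. The group regret under $P_k$ is then at least $\frac14(KT-K/2)\ge KT/8$.

We have $b_1=4$ and $2^{b_{t-1}}\le b_t\le2^{3b_{t-1}}\le2^{2^{b_{t-1}}}$ for $t\ge2$. Hence $F_t\le b_t\le F_{2t}$, which gives $T\le\log^*K\le2T+3\le5T$. Finally, $\theta_v(x)\le2x/K$ for $x\ge K$, so $\Psi_V(T)\le2MT^{1-\beta}$. ∎

### A.2 Regret of the Centralized Algorithm

We may assume that some gap is positive. In this subsection, **the constants $C$ do not depend on $\kappa$**. We require $\kappa\ge8$ and $\kappa>(q+2)^q$.

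Fix a level, write $n=n_\ell$ and $\rho=\rho_\ell$, and use primes for the next level. Define $\lambda>0$ by $\sum_k(\lambda+\Delta_k)^{-q}=n/2$, and set

$$\omega_k=\frac1{n(\lambda+\Delta_k)^q},\qquad\tau_k=\frac1{n(\lambda+\rho+\Delta_k)^q},\qquad G=\{k:\Delta_k\le4\rho\}.$$

These quantities are deterministic, and $\sum_k\omega_k=1/2$. The *deficit* of arm $k$ is $\phi_k=\max\{1,\tau_k/p_k\}$.

**Lemma 2.** The following hold.

1. $\sum_k\omega_k\Delta_k\le\rho$ and $\omega(G)\ge1/4$.
2. $\tau_1>1/(\kappa K)$.
3. $\rho'\ge\rho/2$ and $\tau_k'\le18^q\tau_k$.

*Proof.* The $\omega_k$ are nonincreasing, so $\omega_k\le1/k$. Also $\omega_k\le1/(n\Delta_k^q)$. This gives the first inequality of item 1, and Markov's inequality gives the second.

For item 2, note that $\lambda\le(2K/n)^\beta$. Using $\min\{s,t\}\le s^{1-\beta}t^\beta$, we get $\rho\le n^{-\beta}\sum_kk^{\beta-1}\le q(K/n)^\beta$. Thus $\tau_1\ge(q+2)^{-q}/K$.

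For item 3, $\rho'\ge\rho/2$ is immediate from $n'=2n$. Item 1 gives $|G|\ge n\lambda^q/4$, and the definition of $\lambda'$ gives $n\ge|G|(\lambda'+4\rho)^{-q}$. Hence $\lambda\le2(\lambda'+4\rho)$, and so $\lambda+\rho\le18(\lambda'+\rho')$. ∎

**Lemma 3 (Promotion).** Conditionally on $p$, we have $\mathbb E\Delta(\pi^i)\le2\Delta(p)$ for all $i$. There is also a random variable $Y\ge0$ with $\mathbb E[Y\mid p]\le\Delta(p)/\kappa$ such that

$$\phi_1\le\kappa\quad\Longrightarrow\quad\Delta(\pi^I)\le\lambda+\rho+Y.$$

*Proof.* Call stage $i$ *bad* if $[K]$ or arm $1$ fails in it. Arms of probability zero never fail. Put $Z_i=\Delta(\pi^{i-1})$ in a bad stage, and $Z_i=\sum_{k\text{ fails}}\pi_k^{i-1}\Delta_k$ otherwise. Given the past, $\mathbb EZ_i\le3\delta_i\Delta(\pi^{i-1})$. We claim that

$$\Delta(\pi^i)\le\Delta(\pi^{i-1})+F_iZ_i.\tag{4}$$

In a bad stage, this follows from $\pi^i\le(1+F_i)\pi^{i-1}$. Otherwise, every eligible arm that does not fail has $\mu_k\ge\mu_{[K]}$, that is, $\Delta_k\le\Delta(\pi^{i-1})$. The failing arms contribute at most $F_iZ_i$ to $\sum_kg_k\Delta_k$. This proves (4).

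Since $\sum_{i\ge1}1/F_i\le1$, taking expectations gives

$$\mathbb E\Delta(\pi^i)\le\Delta(p)\prod_{h\ge1}\Big(1+\frac1{4\kappa F_h}\Big)\le2\Delta(p).$$

Set $Y=2\sum_iF_iZ_i$. Then $\mathbb EY\le12\Delta(p)\sum_iF_i\delta_i\le\Delta(p)/\kappa$.

Now suppose $\phi_1\le\kappa$. Then $p_1\ge\tau_1/\kappa>1/(\kappa^2K)\ge1/F_I$. Hence there is a first stage $i$ with $\pi_1^i<F_i\pi_1^{i-1}$. At this stage,

$$\pi_1^{i-1}\ge F_1\cdots F_{i-1}\,p_1\ge2^{i-2}F_{i-1}\tau_1/\kappa,\qquad\ln(2/\delta_i)\le F_{i-1}\ln(96\kappa).$$

By the choice of $C_0$, the confidence width $h=\sigma(\pi_1^{i-1})^{-\beta}\ge\sigma$ of arm $1$ satisfies $4h\le(n\tau_1)^{-\beta}=\lambda+\rho$. There are three cases.

- The stage is bad. Then $\Delta(\pi^i)\le2F_iZ_i$.
- The stage is not bad and arm $1$ is ineligible. Then $\mu_1-2h\le\underline\mu_1<\mu_{[K]}+2\sigma$, so $\Delta(\pi^{i-1})\le4h$, and (4) applies.
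- The stage is not bad and arm $1$ is eligible. It did not receive its full allocation, so $\|g\|_1=1$, and every arm in the support of $g$ has $\underline\mu_k\ge\underline\mu_1\ge\mu_1-2h$. Thus $\Delta(\pi^i)\le2h+F_iZ_i$.

In all cases $\Delta(\pi^i)\le\lambda+\rho+2F_iZ_i$. Apply (4) to the later stages. ∎

**Lemma 4 (Reweighting).** There is a convex combination $\Phi$ of $\phi_1^2,\dots,\phi_K^2$, with deterministic coefficients, for which the following holds. For each arm $k$ there is an event $\mathcal E_k$, of probability at least $1-\kappa^{-4}$ given everything before the reweighting batch, on which

$$\phi_k'\le C(1+\phi_k/\kappa),\qquad\Delta(y)\le C\rho+4Y+C\Delta(\bar p)\Phi/\kappa.\tag{5}$$

*Proof.* Let $\mathcal B$ be the set of arms that fail in the reweighting batch. Let $\mathcal E_k$ be the event that

$$k\notin\mathcal B,\qquad\bar p(\mathcal B)\le\frac1{2\kappa},\qquad\sum_{j\in\mathcal B}\bar p_j\Delta_j\le\frac{\Delta(\bar p)}{\kappa^2},\qquad\omega(\mathcal B)\le\frac1{16}.$$

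By Markov's inequality, its complement has probability at most $\kappa^{-7}(1+2\kappa+\kappa^2+8)\le\kappa^{-4}$. We work on $\mathcal E_k$. The arms of $\mathcal B$ contribute at most $1/2$ to $\sum_jy_j$, and at most $\Delta(\bar p)/\kappa$ to $\Delta(y)$.

Put $\zeta=z-\mu_1$. The choice of $C_0$ gives $4\sigma\le(\kappa n)^{-\beta}$. So for $j\notin\mathcal B$,

$$\zeta+\Delta_j\le z-\underline\mu_j\le\zeta+\Delta_j+\tfrac12(\kappa n\bar p_j)^{-\beta}\le\max\{2(\zeta+\Delta_j),(\kappa n\bar p_j)^{-\beta}\}.$$

Consequently,

$$\min\Big\{\kappa\bar p_j,\ \frac{2^{-q}}n(\zeta+\Delta_j)_+^{-q}\Big\}\le y_j\le\frac1n(\zeta+\Delta_j)_+^{-q}\qquad(j\notin\mathcal B).\tag{6}$$

*The deficit.* If $\zeta>\lambda$, then (6) gives $\sum_jy_j<\frac12+\frac12$, a contradiction. Hence $\zeta\le\lambda$, and $y_k\ge\min\{\kappa p_k/2,\,2^{-q}\tau_k\}$. Since $p_k'\ge y_k/2$, Lemma 2(3) gives the first bound in (5).

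*The regret when $\lambda<64\rho$.* Take $\Phi=\phi_1^2$. If $\phi_1>\kappa$, then $\Delta(y)\le\kappa\Delta(\bar p)\le\Delta(\bar p)\Phi/\kappa$.

Suppose instead that $\phi_1\le\kappa$, and write $s=\Delta(\pi^I)$. The arms with $\Delta_j\le2s$ have $\bar p$-mass at least $1/4$. If $\zeta<-2s$, then (6) gives $\sum_jy_j\ge\kappa/4-1/2>1$. Therefore $\zeta\ge-2s$.

An arm $j\notin\mathcal B$ with $\Delta_j>\lambda+4s$ now has $\zeta+\Delta_j\ge\Delta_j/2\ge(\lambda+\Delta_j)/4$, so $y_j\le4^q\omega_j$. By Lemma 2(1),

$$\Delta(y)\le\lambda+4s+4^q\rho+\Delta(\bar p)/\kappa.$$

Lemma 3 gives $s\le65\rho+Y$, and (5) follows.

*The regret when $\lambda\ge64\rho$.* Take $\Phi=\sum_j2\omega_j\phi_j^2$, and let $\mathcal S=\{j:\kappa p_j<32\omega_j\}$. In this case $\tau_j\ge2^{-q}\omega_j$, so every $j\in\mathcal S$ has $\phi_j\ge2^{-q}\kappa/32$. If $\omega(\mathcal S)>1/16$, then $\kappa^2\le C\Phi$, and $\Delta(y)\le\kappa\Delta(\bar p)$ again gives (5).

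Otherwise $G_0=G\setminus(\mathcal B\cup\mathcal S)$ has $\omega(G_0)\ge1/8$. Suppose $\zeta\le\lambda/16$. Every $j\in G_0$ then has $2(\zeta+\Delta_j)\le\lambda/4$ and $\kappa\bar p_j\ge16\omega_j$. By (6) and $q\ge2$, we get $y_j\ge16\omega_j$, so $\sum_jy_j\ge2$. This is impossible.

Hence $\zeta>\lambda/16$, and (6) gives $y_j\le16^q\omega_j$ outside $\mathcal B$. Thus $\Delta(y)\le16^q\rho+\Delta(\bar p)/\kappa$. ∎

**Proof of Proposition 1.** Define

$$W=1+\frac{\Delta(p)}\rho,\qquad J=W+\frac{\Delta(\pi^I)}\rho,\qquad Q_\ell=\max_k\mathbb E[W\phi_k^2].$$

Lemma 3 gives $\mathbb E[J\mid p]\le3W$. We always have $y\le\kappa\bar p$ and $p'\ge p/\kappa$. By Lemma 2(3), it follows that always

$$W'\le2\kappa J,\qquad\phi_k'\le C\kappa\phi_k.$$

On $\mathcal E_k$, Lemma 4 gives $(\phi_k')^2\le C+C\phi_k^2/\kappa^2$ and $W'\le C(1+Y/\rho+J\Phi/\kappa)$. Therefore

$$\begin{aligned}W'(\phi_k')^2&\le CW'\mathbf 1_{\mathcal E_k}+C\kappa^{-2}W'\phi_k^2+C\kappa^2W'\phi_k^2\mathbf 1_{\mathcal E_k^c}\\&\le C\Big(1+\frac Y\rho+\frac{J(\Phi+\phi_k^2)}\kappa+\kappa^3J\phi_k^2\mathbf 1_{\mathcal E_k^c}\Big).\end{aligned}$$

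Take expectations over the reweighting batch, then over promotion, and then over $p$. Both $\phi_k$ and $\Phi$ are functions of $p$, and $\mathbb E[W\Phi]\le Q_\ell$. We obtain

$$Q_{\ell+1}\le C_1+C_1Q_\ell/\kappa,$$

where $C_1$ depends only on $\varepsilon$. Choose $\kappa\ge2C_1$. Then $Q_\ell\le\max\{Q_0,2C_1\}$ for all $\ell$.

At level $0$, $p$ is uniform and $n=K$. Since $\Delta_k\le2$, we have $\Delta(p)\le2^q\rho$. Jensen's inequality in the definition of $\lambda$ gives $\lambda+\Delta(p)\ge1$, so $\lambda+\rho\ge2^{-q}$ and $\phi_k\le2^{q^2}$. Thus $Q_0\le C$.

It follows that $\mathbb E\Delta(p)\le C\rho_\ell$ at every level. By Lemma 3, the same holds for each $\pi^i$ and for $\bar p$.

It remains to prove (1). The bound $\rho_\ell\le H/n_\ell$ is immediate. For the sum, fix a suboptimal arm $k$ and put $x_\ell=n_\ell^\beta\Delta_k$, a geometric sequence of ratio $2^\beta$. Splitting at $x_\ell=k^\beta$ gives two geometric series, so

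$$\sum_\ell\min\{x_\ell/k,\ x_\ell^{1-q}\}\le Ck^{\beta-1}.$$

Summing over $k$ gives $\sum_\ell n_\ell^\beta\rho_\ell\le CK^\beta$, which is the claim. ∎

### A.3 Proofs for the Message-Passing Protocol

Fix an agent $v$ and a batch $j$. Call an attempt, with radius $r$ and $m=\lceil N_j/r\rceil$, *successful* if some $c\in B_v(3r)$ is a leader of at least $m/12$ agents. These agents lie in $B_c(2r)\subseteq B_v(5r)$. Success depends only on the labels of that attempt.

**Lemma 5.** If $r\ge\theta_v(N_j)$, the attempt is successful with probability at least $1/5$.

*Proof.* We have $|B_v(r)|\ge m$. Every $u\in B_v(r)$ has $B_u(2r)\supseteq B_v(r)$, so $|\Gamma(u)|=m$. Call $w$ *popular* if $|\Gamma^-(w)|>m$. We define a set $S$ and sets $T_c$ for $c\in S$.

- If some $u\in B_v(r)$ has at least $m/2$ popular agents in $\Gamma(u)$, let $S$ consist of those agents, and let $T_c=\Gamma^-(c)$.
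- Otherwise, let $S=B_v(r)$, and let $T_c$ consist of the agents of $\Gamma(c)$ that are not popular.

In both cases $S\subseteq B_v(3r)$, $|S|\ge m/2$ and $|T_c|\ge m/2$. Moreover, each $w\in T_c$ chooses a leader from a list $\Lambda_w\ni c$ of size at most $m$. This list is $\Gamma(w)$ in the first case and $\Gamma^-(w)$ in the second.

Condition on $c$ having the smallest label in $S$. Each $w\in T_c$ then chooses $c$ with probability at least $|S|/|S\cup\Lambda_w|\ge1/3$. So the fraction of $T_c$ that chooses $c$ has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $(1/3-1/6)/(5/6)=1/5$. ∎

**Proof of Proposition 2.** *The law of a pull.* Condition on all labels. The batch indices, the tags, and the samples selected for each update depend on neither arms nor rewards, so they are now deterministic.

Attach an independent random seed to each pair (agent, round), used to draw its arm and reward. We show by induction that every state for batch $j$ depends only on seeds of pairs in earlier batches, and has the law of the state of Algorithm 1. This is clear for $j=1$. An update of a state for batch $j$ uses $N_j$ distinct seeds from batch $j$, which are independent of that state. They therefore form a batch from the distribution that the state prescribes, which completes the induction. The claim about pulls follows.

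*The duration.* Let $t_w$ be the first round in which the batch index of $w$ is at least $j$. All information is forwarded, so an index reached by $w$ in round $t$ is reached or passed by $v$ by round $t+d(v,w)$. In particular, $|t_w-t_v|\le d(v,w)$. Put $s_a=40\sum_{h\le a}r_h\le320r_a$.

We claim that if attempt $a$ is successful, then $v$ has left batch $j$ by round $t_v+s_a$. Suppose not, and write $r=r_a$. Then no agent of $B_v(5r)$ has passed batch $j$ by round $t_v+s_a-5r$. So all these agents are in attempt $a$ of batch $j$ during the $30r$ rounds

$$t_v+s_{a-1}+5r\le t<t_v+s_a-5r.$$

In these rounds $t\ge a+4r$. The leader $c$ from the definition of success entered batch $j$ by round $t_v+3r$, so its followers know its state by round $t_v+5r$. Each follower thus serves $c$ at least $15r$ times. This produces at least $15rm/12\ge N_j$ samples tagged $(c,j)$. All of them reach $v$ by round $t_v+s_a$, a contradiction.

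Let $r^0<2\theta_v(N_j)$ be the least power of two that is at least $\theta_v(N_j)$. Each radius has four independent attempts. By Lemma 5, the first successful attempt has radius at least $2^hr^0$ with probability at most $(4/5)^{4h}$. Since $2(4/5)^4<1$, the expected duration is at most

$$320r^0\sum_{h\ge0}\big(2(4/5)^4\big)^h\le C\theta_v(N_j).\qquad∎$$

**Proof of Theorem 3.** Definition 1 gives $\theta_v(\lceil C_0x\rceil)\le C_0\theta_v(x)$. Propositions 1 and 2 therefore imply

$$R_v(T)\le C\sum_{\ell\ge0}\rho_\ell\min\Big\{T,\ \sum_{i=0}^I\theta_v(n_\ell2^{-i})\Big\}.\tag{7}$$

By connectivity, $|B_v(r)|\ge r\wedge M$, so

$$x/M\le\theta_v(x)\le\lceil\max\{\sqrt x,x/M\}\rceil.\tag{8}$$

Since $D\le M$, this gives $D\wedge\theta_v(x)\le\sqrt x+1$. Also, if $\theta_v(x)>D$, then $(\theta_v(x)-1)M<x$, so $x>M$ and $\theta_v(x)\le2x/M$. The minimum in (7) is thus at most

$$\sum_{h=0}^\ell\min\{T\wedge D,\theta_v(2^hK)\}+\min\Big\{T,\sum_{i=1}^I\big(D\wedge\theta_v(K2^{-i})\big)\Big\}+\min\Big\{T,\frac{4n_\ell}M\Big\}\mathbf 1\{n_\ell>M\}.$$

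The first term, summed over $v\in U$, is at most $C2^{\beta\ell}\Psi_U(T\wedge D)$. The sum inside the second term is at most both $I\,(D\wedge\theta_v(K))$ and $3\sqrt K+I$, so that term is at most $CS_v$. By (1), these two terms contribute at most

$$C\Big(\Psi_U(T\wedge D)+\sum_{v\in U}S_v\Big)$$

to the regret.

We bound the third term in two ways. By (8), its sum over $v\in U$ is at most $4\cdot2^{\beta\ell}\Psi_U(T)$. With (1), this proves the first inequality of (2). The second follows by taking $x=K$ in Definition 1.

Alternatively, use $\rho_\ell\le H/n_\ell$. At most $1+\log_2T$ levels have $M<n_\ell\le MT$, and the later levels form a geometric series. Hence

$$\sum_{\ell:n_\ell>M}\rho_\ell\min\Big\{T,\frac{4n_\ell}M\Big\}\le\frac{4H}M(1+\log_2T)+\frac{2H}M.\tag{9}$$

This proves (3). ∎

**Proof of Corollary 2.** For $x\ge K$, inequality (8) gives

$$\min\{T,\theta_v(x)\}\le2T^{1-2\beta}x^\beta+T^{1-\beta}(x/M)^\beta.$$

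Hence $\Psi_{\{v\}}(T)\le2K^\beta T^{1-2\beta}+T^{1-\beta}(K/M)^\beta$. Also $S_v\le T\wedge\sqrt K\le K^\beta T^{1-2\beta}$. Together with (2) and $R_v(T)\le2T$, this proves the first bound.

Since $T\wedge D\le M$, the same estimate gives $\Psi_{\{v\}}(T\wedge D)\le3K^\beta(T\wedge D)^{1-2\beta}$. This quantity is also at most $D$, and $S_v\le\min\{\sqrt K,D\log^*K\}$. Now (3) proves the second bound. ∎

**Proof of Theorem 4.** We use the classical ordering behind the theorem of Sekanina (1960). Traverse the tree depth first, listing vertices of even depth at their first visit and vertices of odd depth at their last. Every step that starts at odd depth has a listing at one of its ends, so consecutive listed vertices are at most three steps apart. The traversal uses each edge twice. The agents can therefore communicate along the list with constant overhead in time and bandwidth.

All agents process each batch in the same rounds. For a batch of size $N$, put $m=\min\{M,\lceil\sqrt N\rceil\}$, and cut the list into blocks of between $m$ and $2m$ agents. Each block does the following.

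1. Its first agent sends its state, which consists of $2K$ numbers, along the block.
2. The block draws $N$ samples from the prescribed distribution, in fixed slots over $\lceil N/m\rceil$ rounds.
3. The at most $K+1$ sums of Lemma 1 are accumulated along the block, and the totals are sent back. Every member computes the next state.

In all other slots, an agent samples from the state it currently holds and discards the reward. The induction in Proposition 2 shows that every pull has the law it has in Algorithm 1.

With pipelining, a batch takes $O(\sqrt N+N/M+K/b)$ rounds. So level $\ell$ takes at most

$$C\big(\max\{\sqrt{n_\ell},\,n_\ell/M\}+(K/b)\log^*K\big)$$

rounds, each of expected regret at most $C\rho_\ell$. By (1), the last summand contributes $C(K/b)\log^*K$ in total.

If $n_\ell\le M^2$, then $T\wedge\sqrt{n_\ell}\le n_\ell^\beta(T\wedge M)^{1-2\beta}$. By (1), these levels contribute at most $CK^\beta(T\wedge M)^{1-2\beta}$. The other levels contribute at most $C(H/M)\ln(eT)$ by (9). Since $T\wedge(n_\ell/M)\le T^{1-\beta}(n_\ell/M)^\beta$, inequality (1) also bounds their contribution by $CT^{1-\beta}(K/M)^\beta$. ∎
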